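# Gate Fidelity from Product Inputs and Pauli Observables: A Staircase of Optimal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uses of a noisy $n$-qubit gate are needed to estimate its entanglement fidelity, when each use takes a product of Pauli eigenstates as input and ends with one $\pm1$-valued Pauli measurement. For almost every target gate, and any fixed additive error $\varepsilon$ strictly between two consecutive thresholds $\frac12,\frac16,\frac1{20},\frac1{70},\frac2{427},\dots$, the answer is $\Theta(2^n n^{k-1})$, even for adaptive protocols. The integer $k$ starts at $0$, rises by one at each threshold, and grows like $\log_3(1/\varepsilon)$. For every target, $O(2^n n^k)$ uses suffice, compared with $O(4^n)$ for direct fidelity estimation. If Clifford measurements are allowed at the output, the cost for almost every target is $\Theta(n^k)$.

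---

Experiments increasingly rely on many-qubit operations that are not Clifford circuits, and their fidelity has to be measured. Direct fidelity estimation [1,2] does this without adding any entangling gates of its own. For a general gate in dimension $d=2^n$, however, it needs $O(d^2)$ uses, the square of its cost for a state. The count drops to $O(d)$ if one can prepare entangled inputs [3], or if one accepts upper and lower bounds in place of an estimate [3–6]. This leaves open the true cost of an estimate with product inputs.

Here we find that cost, up to a constant factor, for almost every gate. The setting is that of Flammia and Liu [1]. The target is a known unitary $U$, with channel $\mathcal U$, and the device applies an arbitrary channel $\mathcal E$. We want the entanglement fidelity $F=\operatorname{tr}(\mathcal U^\dagger\mathcal E)/d^2$. In one *run* we prepare one of the $6^n$ products $\psi$ of single-qubit Pauli eigenstates, apply $\mathcal E$ once, and measure an $n$-qubit Pauli observable $W$, obtaining $\pm1$. Preparation and measurement are ideal. The pair $(\psi,W)$ may be random, and may depend on $U$ and on all earlier outcomes.

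Let $N(U,\varepsilon,\delta)$ be the least number of runs that gives $F$ to within $\varepsilon$, with probability at least $1-\delta$, for every $\mathcal E$. Throughout, $\delta\le1/3$ and $n$ is large. "Almost every $U$" means every $U$ outside a set of Haar measure $2^{-\Omega(n)}$, which may depend on $\varepsilon$ but not on $\delta$. We do not count classical computation.

The answer is a staircase. Its steps are fixed by a problem about polynomials that involves neither $n$ nor $U$. For a real polynomial $G(z)=\sum_j\mu_jz^j$, put $\|G\|_*=\sum_j|\mu_j|+|G(1)|$, and define

$$\theta_k=\sup\Bigl\{\frac{G(0)}{\|G\|_*}\;:\;G\ne0,\ (1-3z)^k\text{ divides }G\Bigr\}.\tag{1}$$

Appendix A shows that $\theta_0,\dots,\theta_4=\frac12,\frac16,\frac1{20},\frac1{70},\frac2{427}$, and that

$$\theta_{k+1}\le\frac{\theta_k}2,\qquad \frac{3^{-k}}{4\sqrt{3k+1}}\le\theta_k\le3^{-k}.\tag{2}$$

**Theorem 1.** *Fix $k\ge0$ and $\varepsilon$ with $\theta_{k+1}<\varepsilon<\theta_k$. For almost every $U$,*

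$$N(U,\varepsilon,\delta)=\Theta\bigl(2^n\,n^{k-1}\log(1/\delta)\bigr).$$

*For every $U$, $N(U,\varepsilon,\delta)=O(2^nn^k\log(1/\delta))$. The constants depend only on $\varepsilon$.*

For instance, at constant $\delta$, errors of $10\%$, $2\%$ and $1\%$ cost $\Theta(2^n)$, $\Theta(2^nn)$ and $\Theta(2^nn^2)$ runs for a typical gate. Thus the $d^2$ bound can be improved almost quadratically. But for $\varepsilon<1/20$, product inputs cannot match the $O(d)$ achieved with entangled ones.

We first describe the protocol and then the channels that limit it. We also treat errors that shrink with $n$, and more powerful measurements at the output.

***Fidelity estimation from flipped inputs.*** We write $\|\cdot\|_p$ for the Schatten norms and identify pure states with their projectors. For a product state $\psi$ and $y\in\{0,1\}^n$, let $\psi^y$ be the state obtained by replacing each qubit $i$ with $y_i=1$ by its orthogonal state. These $d$ states form an orthonormal basis. Given real weights $f(0),f(1),\dots$, define

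$$D_\psi=\sum_yf(|y|)\,\psi^y,\qquad A_\psi=UD_\psi U^\dagger,\qquad \|A_\psi\|_2^2=\sum_m\binom nmf(m)^2,\tag{3}$$

where $|y|$ is the Hamming weight.

Consider the average of $\operatorname{tr}(A_\psi\mathcal E(\psi))=\operatorname{tr}(D_\psi\mathcal N(\psi))$ over uniformly random inputs, where $\mathcal N=\mathcal U^\dagger\mathcal E$. Conjugation by a Pauli operator $W$ permutes the inputs, and $D_{W\psi W}=WD_\psi W$. So we may replace $\mathcal N$ by its Pauli twirl $\rho\mapsto\sum_Wq_WW\rho W$. Here $q$ is a probability distribution with $q_I=F$.

Let $p_j$ be the total probability of Pauli errors of weight $j$, so that $p_0=F$. On a random input, such an error flips each of its $j$ qubits independently with probability $2/3$. Therefore

$$\mathbb E_\psi\operatorname{tr}(A_\psi\mathcal E(\psi))=\sum_{j=0}^np_j\varphi_f(j),\qquad \varphi_f(j)=3^{-j}\sum_m\binom jm2^mf(m).\tag{4}$$

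After adding a constant $\beta$, this average differs from $F$ by at most

$$\operatorname{bias}(f,\beta)=\sup_{j\ge0}\bigl|\mathbf 1_{j=0}-\beta-\varphi_f(j)\bigr|.\tag{5}$$

To measure the average we use importance sampling. For a Hermitian operator $B=\sum_Wb_WW$, let $\|B\|_P=\sum_{W\ne I}|b_W|$. Suppose we have an operator $B_\psi$ for each input, with $\|B_\psi\|_P\le L$. Choose $\psi$ uniformly, and then choose $W\neq I$ with probability $|b_W|/\|B_\psi\|_P$. Multiply the outcome of the run by $\operatorname{sign}(b_W)\|B_\psi\|_P$, recording $0$ if this norm vanishes. The identity term is known and needs no measurement. By Hoeffding's inequality,

$$\bigl\lceil2L^2\eta^{-2}\ln(2/\delta)\bigr\rceil\tag{6}$$

runs give $\mathbb E_\psi\operatorname{tr}(B_\psi\mathcal E(\psi))$ to within $\eta$, with probability at least $1-\delta$.

By the Cauchy–Schwarz inequality, $\|A_\psi\|_P^2\le d\|A_\psi\|_2^2$. Comparing with (3), we see that a nonzero weight on $m$ flips costs about $d\binom nm$ runs. So we want weights with small bias that are supported on few flips.

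***Example: explicit weights for every accuracy.*** The weights $f(m)=(-1/2)^m$ have no bias [7,8], but they use every $m$. We cut them off smoothly. Let $Z$ be binomial with $r$ trials and success probability $8/9$, and set

$$f(m)=(-1/2)^m\Pr[Z>m].\tag{7}$$

This vanishes for $m\ge r$. With $u=2z/(3-z)$, Eq. (4) gives $\sum_j\varphi_f(j)z^j=(1+u/2)\sum_mf(m)u^m$. Now apply the identity $(1-w)\sum_mw^m\Pr[Z>m]=1-\mathbb E\,w^Z$ at $w=-u/2$:

$$\sum_j\varphi_f(j)z^j=1-\Bigl(\frac{1-4u}9\Bigr)^r=1-3^{-r}\Bigl(\frac{1-3z}{3-z}\Bigr)^r.\tag{8}$$

The last fraction is analytic on the closed unit disk and has modulus one on its boundary. The Taylor coefficients of its $r$th power are therefore at most one in absolute value, and $\operatorname{bias}(f,0)\le3^{-r}$. Taking $B_\psi=A_\psi$ and $\eta=\varepsilon/2$ in (6) proves part (a) of the next theorem. The converses are proved in Appendix C.

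**Theorem 2.** *Let $0<\varepsilon<1/2$ and $r=\lceil\log_3(2/\varepsilon)\rceil$.*

*(a) For every $U$,*

$$N(U,\varepsilon,\delta)\le\Bigl\lceil\frac{8\cdot2^n\ln(2/\delta)}{\varepsilon^2}\sum_{m<r}\binom nm4^{-m}\Bigr\rceil=O\Bigl(\frac{(5/2)^n\log(1/\delta)}{\varepsilon^2}\Bigr).$$

*(b) If $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$, then $N(U,\varepsilon,\frac13)=2^n(n/r)^{(1+o(1))r}$ for almost every $U$.*

*(c) If $\varepsilon\le\frac13(5/8)^n$, then $N(U,\varepsilon,\delta)=\Omega\bigl((5/2)^n\log(1/\delta)/(n\varepsilon^2)\bigr)$ for almost every $U$.*

So the base $4$ of Ref. [1] can always be replaced by $5/2$, and this base is optimal at very high accuracy. At moderate accuracy the gain is larger. For $n=20$ and $\varepsilon=0.025$, the sum in (a) is below $36$, and it takes the place of a factor $d\approx10^6$.

***Optimal weights.*** The thresholds (1) describe the best possible cutoff. By a duality argument (Appendix A),

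$$\theta_k=\min\{\operatorname{bias}(f,\beta):\beta\in\mathbb R,\ f(m)=0\text{ for all }m\ge k\}.\tag{9}$$

If $\varepsilon>\theta_{k+1}$, we can thus use weights supported on $m\le k$ that do not depend on $n$. Then $\|A_\psi\|_2^2=O(n^k)$, and (6) gives the bound for every $U$ in Theorem 1.

***Saving a factor of $n$.*** For a typical gate, $A_\psi$ has Pauli coefficients that are nearly Gaussian. It pays to measure only the unusually large ones, about $\sqrt n$ standard deviations from zero. Reweighting toward them changes $A_\psi$ greatly in the 2-norm. Only the operator norm matters for the bias, however, and in that norm the change is exponentially small.

**Lemma 3.** *Let $D$ be Hermitian, with $\|D\|_\infty\le K$ and rank at most $n^K$ for a constant $K$. With probability $1-O(d^{-1/5})$ over Haar-random $U$, there is a Hermitian $B$ such that*

$$\|B-UDU^\dagger\|_\infty=O(d^{-1/16}),\qquad\|B\|_P=O\bigl(\|D\|_2\sqrt{d/n}\bigr).$$

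*The constants depend only on $K$.*

The proof is in Appendix B. We apply the lemma to each $D_\psi$, with the optimal weights supported on $m\le k$. By Markov's inequality, for all $U$ outside a set of measure $O(d^{-1/10})$, the conclusion fails for at most a fraction $d^{-1/10}$ of the inputs. Set $B_\psi=0$ for those inputs, and use the lemma's operator for the others.

The total bias is then at most $\theta_{k+1}+O(d^{-1/16})$, for every $\mathcal E$, and $L^2=O(dn^{k-1})$. With $\eta=(\varepsilon-\theta_{k+1})/2$, Eq. (6) gives the upper bound for almost every $U$ in Theorem 1.

***Lower bound.*** Each polynomial in (1) yields two noise channels that have different fidelities but act almost identically on product states. Let $\mathcal P_j$ apply a uniformly random Pauli operator of weight $j$, and let $\mathcal D$ be the completely depolarizing channel. Suppose $(1-3z)^k$ divides $G$ and $\deg G\le n-k$. Define

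$$\Delta=\frac2{\|G\|_*}\Bigl(\sum_j\mu_j\mathcal P_j-G(1)\mathcal D\Bigr).\tag{10}$$

The coefficients sum to $0$ and their absolute values sum to $2$. Separating the positive and negative terms gives $\Delta=\mathcal N_1-\mathcal N_0$ for two channels $\mathcal N_0,\mathcal N_1$. Since $\mathcal D$ has fidelity $d^{-2}$ and $|G(1)|\le\|G\|_*/2$, the fidelities $F_i$ of the devices $\mathcal E_i=\mathcal U\mathcal N_i$ satisfy

$$F_1-F_0\ge2G(0)/\|G\|_*-d^{-2}.\tag{11}$$

A uniformly random non-identity Pauli operator maps any pure qubit state $\phi$ to $\frac13\phi+\frac23\phi^\perp$. So for every pure product state $\psi$,

$$\sum_j\mu_j\mathcal P_j(\psi)=\sum_y\frac{h_{|y|}}{\binom n{|y|}}\psi^y,\qquad\text{where}\quad\sum_mh_mw^m=G\Bigl(\frac{1+2w}3\Bigr).$$

Under this substitution $1-3z$ becomes $-2w$. Hence $h_m=0$ unless $k\le m\le n-k$. Also $\sum_m|h_m|\le\sum_j|\mu_j|$. The term $G(1)\mathcal D$ in (10) removes the identity component, which can only reduce the 2-norm. Therefore

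$$\|\Delta(\psi)\|_2^2\le\frac4{\|G\|_*^2}\sum_m\frac{h_m^2}{\binom nm}\le\frac4{\binom nk}.\tag{12}$$

A typical $U$ spreads this small difference over all the Pauli observables. Appendix C proves the following.

**Lemma 4.** *Let $\mathcal N_0,\mathcal N_1$ be channels, chosen independently of $U$, such that $F_1-F_0>2\varepsilon$. Suppose $\|\mathcal N_1(\psi)-\mathcal N_0(\psi)\|_2\le s$ for all pure product states $\psi$. Then, for almost every $U$,*

$$N(U,\varepsilon,\delta)=\Omega\Bigl(\frac{d\log(1/\delta)}{ns^2}\Bigr),$$

*with an absolute constant. If arbitrary product inputs are allowed, the same bound holds with $n\log n$ in place of $n$.*

If $\varepsilon<\theta_k$, fix a polynomial $G$ in (1) with $G(0)/\|G\|_*>\varepsilon$. For large $n$, Eqs. (11) and (12) let us apply Lemma 4 with $s^2=O(n^{-k})$. This completes the proof of Theorem 1. It also shows that arbitrary single-qubit preparations can save at most a factor $O(\log n)$ for almost every gate.

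***Extension to other measurements.*** The exponential factor in Theorem 1 comes from the output measurement. The staircase comes from the inputs, and it survives when the measurement is made much stronger.

**Theorem 5.** *Fix $k\ge0$ and $\varepsilon$ with $\theta_{k+1}<\varepsilon<\theta_k$.*

*(a) Suppose each run may end with a Clifford circuit and a computational-basis measurement. Then $O(n^k\log(1/\delta))$ runs suffice for every $U$.*

*(b) Suppose each run may use any product input, and any POVM from a family of at most $e^{\sqrt d}$ finite-outcome POVMs. If the family is fixed independently of $U$, then almost every $U$ requires $\Omega(n^k\log(1/\delta))$ runs, even adaptively.*

There are $2^{O(n^2)}$ Clifford measurements, so (b) shows that (a) is optimal for almost every gate. The proof is in Appendix D.

***Comparison with earlier methods.*** To our knowledge, the $O(d^2)$ count of Refs. [1,2] was the best known bound in this model for a general target and arbitrarily small fixed error. Reich, Gualdi and Koch [3] reached $O(d)$ using a 2-design of inputs, which contains entangled states. With two product bases they obtain Hofmann's bounds [4] instead.

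The closest work is that of Greenaway *et al.* [5]. They truncated an expansion of $F$ over product inputs to get a hierarchy of approximations, and estimated its lowest member $F^{(0)}$ with $O(d)$ runs. Mayer [6] proved that $1-\frac32(1-F^{(0)})\le F\le F^{(0)}$. This is our step $k=0$, and it determines $F$ to within $1/6$. Theorem 1 identifies the best possible higher steps and proves that they are needed.

The flip statistics behind (4), and the weights $(-1/2)^m$, are due to Flammia and O'Donnell [7] and Proctor *et al.* [8]. In those works the flips can be read out directly, so no cutoff is needed. Duality between estimators and polynomials is a standard tool in population recovery [9,10]. Minimizing the coefficient sum of a polynomial with prescribed zeros also arises in work on Schäffer's conjecture [11].

For states, Fawzi, Oufkir and Salzmann [12] analyzed the sampling rule behind (6). They proved that it is optimal for Haar-random targets up to a logarithmic factor in $d$, and Lemma 4 uses the same kind of two-point argument. A logarithmic factor in $d$ is a whole step of our staircase, which is why we need Lemma 3. Other recent protocols keep all $n$ single-qubit outcomes of each run, for channels [13] and for states [14]. For gate protocols of that kind, the lower bound of Theorem 5 applies, but that of Theorem 1 does not.

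***Outlook.*** For typical gates, the cost of direct fidelity estimation with product inputs is now known up to a constant at every fixed error below $1/2$, apart from the thresholds themselves. For the hardest gate, Theorem 1 places the cost between $2^nn^{k-1}$ and $2^nn^k$, and we have not closed this gap. It would also be useful to find families of non-Clifford gates for which the Pauli coefficients of $A_\psi$ can be sampled efficiently.

---

## Appendix A: Bounding the thresholds

*Proof of Eq. (9).* Regard convergent sequences as continuous functions on the compact space $\mathbb N\cup\{\infty\}$. The right side of (9) is the sup-norm distance from $\mathbf 1_{j=0}$ to the span $V$ of the constant $1$ and the sequences $3^{-j}\binom jm$ with $m<k$. The distance is attained because $V$ is finite-dimensional.

By the Hahn–Banach theorem, this distance is the maximum of $\mu_0$ over signed measures $\mu$ on $\mathbb N\cup\{\infty\}$ that annihilate $V$ and have total variation at most $1$. Only finitely many integrals of $\mu$ are involved. So by Carathéodory's theorem we may take $\mu$ to have finite support.

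Put $G(z)=\sum_{j<\infty}\mu_jz^j$. Annihilating the constant means that $\mu_\infty=-G(1)$, so the total variation is $\|G\|_*$. Moreover,

$$\sum_j\mu_j3^{-j}\binom jm=\frac{G^{(m)}(1/3)}{3^m\,m!}.$$

Hence annihilating the other sequences means that $(1-3z)^k$ divides $G$. Every such $G$ arises in this way after rescaling, so the maximum equals (1). ∎

*Proof of Eq. (2).* The bound $\theta_k\le3^{-k}$ follows from (8) and (9).

For the lower bound, the case $k=0$ is immediate from $G=1$. For $k\ge1$, write $(1-z/3)^{-k}=\sum_ic_i(z/3)^i$, where $c_i\ge0$. Let $T_k$ be its Taylor polynomial of degree $2k$, and put

$$G_k(z)=(1-3z)^kT_k(z).\tag{A1}$$

On $|z|=1$ the Taylor remainder is at most $2^{-2k}\sum_ic_i(2/3)^i=(3/4)^k$. On the same circle, $|1-3z|\le4$ and $|1-3z|=3|1-z/3|$. Thus $|G_k|\le2\cdot3^k$ there. Since $\deg G_k=3k$, Parseval's identity and the Cauchy–Schwarz inequality give $\|G_k\|_*\le4\cdot3^k\sqrt{3k+1}$. Finally, $G_k(0)=1$.

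To compare consecutive thresholds, write $G=(1-3z)\tilde G$. The coefficients of $\tilde G$ are $\tilde\mu_j=-\sum_{i>j}3^{j-i}\mu_i$, so $\sum_j|\tilde\mu_j|\le\frac12\sum_i|\mu_i|$. Also $|\tilde G(1)|=\frac12|G(1)|$ and $\tilde G(0)=G(0)$. Hence $\theta_k\ge2\theta_{k+1}$. ∎

*The first thresholds.* The functions $\varphi_f$ allowed in (9) are exactly those of the form $3^{-j}g(j)$, with $g$ a polynomial of degree less than $k$. Each row below gives a lower bound through (1) and a matching upper bound through (9).

| $k$ | $\theta_k$ | $G(z)$ | $\beta$ | $g(j)$ |
|---|---|---|---|---|
| 0 | $1/2$ | $1$ | $1/2$ | $0$ |
| 1 | $1/6$ | $1-3z$ | $-1/6$ | $1$ |
| 2 | $1/20$ | $(1-3z)^2$ | $1/20$ | $9(1-j)/10$ |
| 3 | $1/70$ | $(1-3z)^3(1+z)$ | $-1/70$ | $(j-2)(29j-35)/70$ |
| 4 | $2/427$ | $(1-3z)^4(1+3z/4)$ | $2/427$ | $(j-1)(j-3)(282-105j)/854$ |

To verify the bias, it suffices to check $j\le5$. From $j=5$ on, $3^{-j}g(j)$ keeps its sign and tends monotonically to zero.

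## Appendix B: Reweighting the Pauli coefficients

We prove Lemma 3. We may assume $D\neq0$. Let its nonzero eigenvalues be $\lambda_1,\dots,\lambda_R$, and put $\lambda=\operatorname{diag}(\lambda_i)$ and $\Lambda=\|D\|_2$.

*First step: a Gaussian model.* Let $\Gamma$ be a $d\times R$ matrix of independent centered complex Gaussians of variance $1/d$. In the polar decomposition $\Gamma=QS$, the isometry $Q$ is Haar distributed. So $A=Q\lambda Q^\dagger$ has the same distribution as $UDU^\dagger$.

We work instead with $A'=\Gamma\lambda\Gamma^\dagger$. Since $\mathbb E\|S^2-I\|_2^2=R^2/d$, we have $\|S-I\|_\infty\le d^{-1/4}$ except with probability $R^2d^{-1/2}$. On this event, $\|A-A'\|_\infty\le3Kd^{-1/4}$.

For $W\ne I$, let $x_W=\sqrt d\operatorname{tr}(WA')/\Lambda$. Define

$$t=\sqrt{\frac{\ln d}{12}},\qquad g(x)=\frac{\sinh(tx)}{t\,e^{t^2/2}},\qquad h(x)=g(x)-x,$$

and take $n$ large enough that $t\ge1$. Our operator is

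$$B=\frac{\operatorname{tr}A'}d\,I+\frac\Lambda{d^{3/2}}\sum_{W\ne I}g(x_W)W,\qquad\text{so that}\qquad B-A'=\frac\Lambda{d^{3/2}}\sum_{W\ne I}h(x_W)W.\tag{B1}$$

*Second step: joint moments.* Take at most four distinct non-identity Pauli operators $W_a$. Let $M=\sum_as_aW_a$ with $|s_a|\le4t$. For real $s_a$, the Gaussian integral gives

$$\Phi(s):=\mathbb E\,e^{\sum_as_ax_{W_a}}=\prod_{i=1}^R\det\Bigl(I-\frac{\lambda_iM}{\Lambda\sqrt d}\Bigr)^{-1}.$$

For large $n$ this extends to complex $s_a$ by analyticity. Put $\pi_m=\sum_i(\lambda_i/\Lambda)^m$, so that $\pi_2=1$ and $|\pi_m|\le1$ for $m\ge2$. Using $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=d\sum_as_a^2$, we obtain

$$\ln\Phi(s)=\frac12\sum_as_a^2+\sum_{m\ge3}\frac{\pi_m\operatorname{tr}M^m}{m\,d^{m/2}}.\tag{B2}$$

The $m$th term is a homogeneous polynomial of degree $m$, with absolute value at most $(16t)^md^{1-m/2}$. Exponentiating gives two estimates:

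$$\Phi(s)=e^{\sum_as_a^2/2}\bigl(1+O(t^3d^{-1/2})\bigr),\tag{B3}$$

$$\Phi(s)=e^{\sum_as_a^2/2}\bigl(q(s)+O(t^9d^{-3/2})\bigr).\tag{B4}$$

Here $q$ is a polynomial of degree at most $6$. It is the sum of $1$, the terms $m=3$ and $m=4$, and half the square of the term $m=3$.

*Third step: the Pauli norm.* Let $u_W=e^{-t^2/2}\cosh(tx_W)$, so that $|g(x_W)|\le u_W/t$. By (B3), both $\mathbb Eu_W$ and $\mathbb Eu_Wu_{W'}$ for $W\ne W'$ equal $1+O(t^3d^{-1/2})$. Also $\mathbb Eu_W^2=O(e^{t^2})=O(d^{1/12})$.

By Chebyshev's inequality, the average of $u_W$ over $W\ne I$ is at most $2$, except with probability $O(t^3d^{-1/2})$. On this event,

$$\|B\|_P\le2\Lambda\sqrt d/t=O\bigl(\Lambda\sqrt{d/n}\bigr).$$

*Fourth step: the operator norm.* From (B1),

$$\mathbb E\operatorname{tr}(B-A')^4\le\frac{\Lambda^4}{d^5}\sum_{W_1W_2W_3W_4\propto I}\Bigl|\mathbb E\prod_{a=1}^4h(x_{W_a})\Bigr|,\tag{B5}$$

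where the sum runs over non-identity Pauli operators.

If two of the $W_a$ coincide, then so do the other two. There are at most $3d^4$ such terms. By Hölder's inequality, each is at most $\max_W\mathbb Eh(x_W)^4$. We have $g(x)^4\le e^{-2t^2}\cosh(4tx)$, and $\mathbb Ex_W^4=O(\mathbb E\cosh x_W)$. So (B3) bounds each term by $O(e^{6t^2})=O(d^{1/2})$.

There are at most $d^6$ terms with four distinct operators. To bound them, define a linear functional on analytic functions of one variable:

$$\ell[\phi]=\frac{\phi(t)-\phi(-t)}{2t\,e^{t^2/2}}-\phi'(0).$$

Applied to $s\mapsto e^{sx}$, it gives $h(x)$. Therefore $\mathbb E\prod_ah(x_{W_a})=\ell^{\otimes4}[\Phi]$.

The functional $\ell$ annihilates both $e^{s^2/2}$ and $se^{s^2/2}$. In a monomial of degree at most $6$ in four variables, some variable has exponent $0$ or $1$. Hence $\ell^{\otimes4}$ annihilates the entire main term in (B4).

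For the remainder, write $\phi'(0)$ as a Cauchy integral over the unit circle. Then $\ell$ is integration against a complex measure $\nu$, supported in $|s|\le t$, with

$$\int|e^{s^2/2}|\,d|\nu|\le1/t+e^{1/2}\le3.$$

So each term with four distinct operators is $O(t^9d^{-3/2})$.

Substituting into (B5) gives $\mathbb E\operatorname{tr}(B-A')^4=O(\Lambda^4t^9d^{-1/2})$. Both $\Lambda$ and $t$ are bounded by polynomials in $n$. By Markov's inequality, $\|B-A'\|_\infty\le d^{-1/16}$ except with probability $O(d^{-1/5})$. Together with the first and third steps, this proves the lemma. ∎

## Appendix C: Lower bounds for Pauli observables

We use concentration of Haar measure in the following form [15, Theorem 5.17]. If a real function $X$ of a Haar-random $d\times d$ unitary is $L$-Lipschitz in the 2-norm, then

$$\Pr\bigl[|X-\mathbb EX|\ge v\bigr]\le2e^{-(d-2)v^2/(24L^2)}.\tag{C1}$$

We also use a standard testing bound. For distributions $P$ and $P'$, define

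$$\operatorname{aff}(P,P')=\sum_o\sqrt{P_oP'_o},\qquad T(P,P')=\sum_o\frac{(P_o-P'_o)^2}{P_o+P'_o}.$$

These satisfy $\operatorname{aff}\ge1-T/2$. Suppose that, for every allowed run, the outcome distributions under $\mathcal E_0$ and $\mathcal E_1$ have affinity at least $e^{-\kappa}$. Conditioning on the history and inducting, the transcripts of any adaptive $N$-run protocol have affinity at least $e^{-N\kappa}$.

If $F_1-F_0>2\varepsilon$, a successful estimator distinguishes the two devices with both error probabilities at most $\delta$. Affinity cannot decrease under processing, so $e^{-N\kappa}\le2\sqrt{\delta(1-\delta)}$. For $\delta\le1/3$ this gives

$$N=\Omega\bigl(\log(1/\delta)/\kappa\bigr).\tag{C2}$$

*Proof of Lemma 4.* Runs with $W=I$ give no information. For $W\ne I$ and Hermitian $Y$, the function $U\mapsto\operatorname{tr}(WUYU^\dagger)$ has mean zero and is $2\|Y\|_2$-Lipschitz.

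Apply (C1) to $Y=\mathcal N_0(\psi)$, $Y=\mathcal N_1(\psi)$ and their difference, and take a union bound over the $24^n$ pairs $(\psi,W)$. Except with probability $1/d$, the means $a_i=\operatorname{tr}(W\mathcal E_i(\psi))$ satisfy, for all pairs with $W\neq I$,

$$|a_i|\le C\sqrt{n/d}\le\tfrac12,\qquad|a_1-a_0|\le Cs\sqrt{n/d},\tag{C3}$$

where $C$ is an absolute constant. Then $T\le(a_1-a_0)^2$ for every run, and we can take $\kappa=O(ns^2/d)$ in (C2).

Now allow arbitrary product inputs. Mixed inputs can be simulated by random pure ones, so we consider pure inputs only. Choose a net of $O(n^2)$ qubit states with trace-norm spacing $1/(2n)$.

Each of $a_0$, $a_1$ and $a_1-a_0$ is multilinear in the $n$ input qubits. Fix one of them, and let $\Sigma$ be its largest absolute value on pure product states. The difference between a pure qubit state and a nearest net point has the form $\xi(\phi-\phi^\perp)$, with $0\le\xi\le1/(4n)$. Moving the qubits to the net one at a time therefore changes the value by at most $\Sigma/2$. So $\Sigma$ is at most twice the maximum over the product net.

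This net has $e^{O(n\log n)}$ points. The union bound now gives (C3) with $n\log n$ in place of $n$. ∎

*Proof of Theorem 2(b).* Let $k$ be the largest integer with $3^{-k}/(4\sqrt{3k+1})\ge2\varepsilon$. Then $k=r-O(\log r)$ and $k\le r$. For large $n$ we have $4k\le n$, so we may use the polynomial $G_k$ of (A1) in (10). By (11), $F_1-F_0\ge4\varepsilon-d^{-2}>2\varepsilon$. Lemma 4 and part (a) now give

$$\Omega\bigl((n/k)^k/n\bigr)\le2^{-n}N\le O\bigl(9^r(en/r)^r\bigr).$$

Since $r\to\infty$ and $r=o(n)$, both $r$ and $\log n$ are $o(r\log(n/r))$. Hence both sides equal $(n/r)^{(1+o(1))r}$. ∎

*Proof of Theorem 2(c).* Define a single-qubit map and an $n$-qubit map by

$$\Psi(\rho)=\tfrac18\bigl(5\rho-\sigma_x\rho\sigma_x-\sigma_y\rho\sigma_y-\sigma_z\rho\sigma_z\bigr),\qquad\Delta=\alpha\bigl(\Psi^{\otimes n}-4^{-n}\mathcal D\bigr),$$

where $\alpha=3\varepsilon(8/5)^n\le1$. This $\Delta$ is a combination of channels whose coefficients sum to zero and have absolute sum at most $2$. Separate the positive and negative terms, and add the same multiple of $\mathcal D$ to each so that both become trace preserving. This gives $\Delta=\mathcal N_1-\mathcal N_0$ for two channels, with

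$$F_1-F_0=\alpha\bigl((5/8)^n-16^{-n}\bigr)\ge2.7\,\varepsilon.$$

For a pure qubit state $\phi$, we have $\Psi(\phi)=\frac12\phi-\frac14\phi^\perp$. The term in $\mathcal D$ again removes the identity component. So for every pure product state,

$$\|\Delta(\psi)\|_2^2\le\alpha^2(5/16)^n=9\varepsilon^2(4/5)^n.$$

Lemma 4 completes the proof. ∎

## Appendix D: Estimating the fidelity with other measurements

*Proof of Theorem 5(a).* Measuring a state $\sigma$ in a uniformly random Clifford basis gives an unbiased estimate of $\operatorname{tr}(A\sigma)$, with variance at most $3\operatorname{tr}A^2$ [16].

Choose $\psi$ uniformly and apply this to $A_\psi$, using the optimal weights supported on $m\le k$. The resulting estimate of (4) has variance at most $3\|A_\psi\|_2^2+\|A_\psi\|_\infty^2=O(n^k)$. After adding $\beta$, its bias is at most $\theta_{k+1}<\varepsilon$. A median of means then needs $O(n^k\log(1/\delta))$ runs. ∎

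*Proof of Theorem 5(b).* Take the channels used for the lower bound in Theorem 1, and replace each $\mathcal N_i$ by $(1-\gamma)\mathcal N_i+\gamma\mathcal D$. Here $\gamma>0$ is a constant small enough that we still have $F_1-F_0>2\varepsilon$.

Fix a pure product input $\psi$ and a POVM $\{M_o\}$ with nonzero elements. Let $P$ and $P'$ be the two outcome distributions. The difference $Y=\mathcal N_1(\psi)-\mathcal N_0(\psi)$ is traceless, and $\|Y\|_2^2=O(n^{-k})$ by (12).

For Haar-random $U$, the operator $UYU^\dagger$ is isotropic in the space of traceless Hermitian matrices. Hence

$$\mathbb E(P_o-P'_o)^2\le\frac{\|Y\|_2^2\operatorname{tr}M_o^2}{d^2-1}\le\frac{\|Y\|_2^2(\operatorname{tr}M_o)^2}{d^2-1}.$$

Both $P_o$ and $P'_o$ are at least $\gamma\operatorname{tr}(M_o)/d$, and $\sum_o\operatorname{tr}M_o=d$. It follows that

$$\mathbb E\,T(P,P')\le\|Y\|_2^2/\gamma=O(n^{-k}).$$

Every partial derivative of $T$ has absolute value at most $3$. For any state $\rho$ and unitaries $U,V$, we have $\|U\rho U^\dagger-V\rho V^\dagger\|_1\le2\|U-V\|_2$. Thus $T$ is $12$-Lipschitz in $U$. By (C1), it exceeds its mean by more than $d^{-1/5}$ with probability $e^{-\Omega(d^{3/5})}$.

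Take a union bound over the family of POVMs and over a net of $e^{O(n^2)}$ product inputs with trace-norm spacing $1/d$. Passing from an arbitrary pure product input to the net changes $T$ by at most $6/d$. So for almost every $U$, we have $T=O(n^{-k})$ for all allowed runs simultaneously.

The common depolarizing component also guarantees that $\operatorname{aff}(P,P')\ge\gamma$. Therefore $\operatorname{aff}(P,P')\ge\max(\gamma,1-T/2)\ge e^{-O(n^{-k})}$, including when $k=0$. The claim follows from (C2). ∎
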